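# Conformal Safety Regions under Attack: The Exact Number of Unavoidable Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal safety region bounds the probability of accepting an unsafe input, provided that future inputs are exchangeable with the calibration data. Attacks need not be. We ask how many unsafe inputs must get through over an arbitrary infinite stream, when the region may be updated but has to keep almost all nominal safe inputs. For every class of classifiers containing the true labelling, the answer is exactly a combinatorial parameter $\sigma$, the safety dimension. A conformal predictor misses at most $\sigma$ inputs, with a false alarm level polynomially small in the calibration size $N$. Any method that always misses fewer has false alarm level at least $1/\sigma$, however large $N$ is. The safety dimension is finite for every VC class, and for a neural network it is at most the number of weights. For linear classifiers in dimension $d\ge2$ it equals $\lfloor d/2\rfloor$, and the optimal false alarm level with $k\ge\lfloor d/2\rfloor$ misses is of order $N^{\lfloor d/2\rfloor/(k+1)-1}$. The characterization also holds for multi-class and multi-label conformal sets.

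## 1 Introduction

### 1.1 Context

Conformal prediction (CP) [1] attaches a finite-sample error bound to any classifier. Carlevaro, Alamo, Dabbene and Mongelli [2] carried this bound over to the input space. Starting from a scalable classifier [3], they construct a safety region $\mathcal S_\varepsilon$ such that

$$\Pr\{y=-1\text{ and }x\in\mathcal S_\varepsilon\}\le\varepsilon,\tag{1}$$

where $-1$ is the unsafe label. They apply it to the detection of DNS tunnelling, and leave multi-class and multi-label problems for future work.

That application needs more than (1). The bound concerns attacks drawn like the calibration data, while an intruder chooses its inputs. If the direction of a linear score is slightly wrong, all its level sets contain unsafe inputs, which can be submitted again and again. The bound is also silent on size, since the empty region satisfies it. Adaptive CP [4] accepts arbitrary streams, but it controls the long-run frequency of errors and does not limit their total.

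Learning theory covers two extreme cases. If errors of both kinds are counted on an adversarial stream, their optimal number is the Littlestone dimension [5], which is infinite even for thresholds; see [6, 7] for trade-offs in that setting. If no unsafe input may ever be accepted, one obtains learning with one-sided error [8] and perfect selective classification [9]. The latter is governed by the star number [10], which is infinite even for half-planes.

The work closest to ours is that of Goel, Hanneke, Moran and Shetty [11]. Their learner may abstain, and it pays for abstentions only on inputs from a known nominal distribution. Using the shattering potentials of [12], it incurs $O(v^2\log M)$ errors over $M$ rounds for VC dimension $v$. Yu and Blanchard [13] estimate these potentials from samples. The papers [13–15] treat the harder problem in which no clean sample is identified in advance, where the total error must grow polynomially with $M$. A transductive model appears in [16]. These results give orders of magnitude. To our knowledge, the exact number of errors that a given class forces has not been determined, even for linear classifiers.

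### 1.2 Contribution

We determine this number. Let $\beta^*(k,N)$ be the smallest worst-case fraction of nominal inputs that must be sacrificed in order to miss at most $k$ inputs of an arbitrary stream, given $N$ calibration examples. Theorem 7 shows that

$$\beta^*(k,N)\to0\ \text{ as }N\to\infty\quad\Longleftrightarrow\quad k\ge\sigma,$$

where $\sigma$ is the *safety dimension* of the class. It also bounds $\beta^*(k,N)$ from both sides by one combinatorial function, for all $k$ and $N$. This extends the star number theory from $k=0$ to every miss budget. The label set may be any finite set.

The upper bound comes from a new score function. Its safety regions are level sets of a scalable classifier, and they retain a guarantee of the form (1) without any model assumption. Theorem 10 treats adaptive attackers and noisy calibration labels. Theorem 13 gives the exact value of $\sigma$, and the exact exponent of $\beta^*$ for every $k$, for linear support vector machines (SVM) and logistic regression (LR).

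We owe to [5, 11, 12] the idea of predicting only when an error would lower a potential. Random paths in trees are used for lower bounds in [13, 14]. The grids that define $\sigma$ are finite versions of the patterns that define dp-rank in model theory [17].

Section 2 sets up the problem, Section 3 proves the general results, and Section 4 treats linear classifiers.

## 2 Background: Scalable Classifiers and Safety Monitors

### 2.1 Scalable Classifiers and Conformal Prediction

A scalable classifier [3] is given by a function $f(x,\rho)$ that is continuous and increasing in $\rho$ and has a unique zero $\bar\rho(x)$. It predicts $+1$ on $\mathcal S(\rho)=\{x:f(x,\rho)<0\}$. In [2] the score is $-y\bar\rho(x)$, and $\rho$ is obtained from a quantile of the calibration scores.

From CP we need only its basic principle. Consider a rule that tests one example against $N$ others and treats those symmetrically. If it flags at most $a$ members of any list of $N+1$ examples, then it flags a fresh exchangeable example with probability at most $a/(N+1)$.

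### 2.2 Safety Monitors

Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label set, and $\mathcal H$ a nonempty class of classifiers $\mathcal X\to\mathcal Y$. Fix a nonempty set $\mathcal U\subseteq\mathcal Y$ of *critical labels*. We make the usual assumption that the events considered are measurable.

An *instance* consists of a classifier $h\in\mathcal H$, a nominal distribution $P$ on $\mathcal X$, and a finite or infinite stream $x_1,x_2,\dots$ with labels $y_t=h(x_t)$. The stream need not be related to $P$. Until Section 3.5, it is fixed before the calibration data are drawn.

**Definition 1 (Monitor).** A monitor receives a calibration list $W$ of $N$ i.i.d. inputs from $P$, labelled by $h$. After seeing $t\ge0$ examples of the stream, it outputs sets $C_t(x)\subseteq\mathcal U$ for $x\in\mathcal X$. It may be randomized, and it is defined on all finite data.

- A *miss* occurs at time $t$ if $y_t\in\mathcal U\setminus C_{t-1}(x_t)$.
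- The *false alarm set* is $F=\{x:\ C_t(x)\not\subseteq\{h(x)\}\text{ for some }t\ge0\}$.
- The *false alarm level* is the supremum of $\mathbb E[P(F)]$ over all instances.

We write $\beta^*(k,N)$ for the infimum of the false alarm level over monitors that make at most $k$ misses, almost surely, on every instance.

For $\mathcal Y=\{-1,+1\}$ and $\mathcal U=\{-1\}$, the safety region is $\mathcal S_t=\{x:-1\notin C_t(x)\}$. A miss is then an unsafe input inside the region, and $F$ consists of the safe inputs that are ever left out. For $\mathcal U=\mathcal Y$, the $C_t(x)$ are conformal sets, a miss is a coverage error, and no wrong label is ever proposed outside $F$. Multi-label problems are included by taking $\mathcal Y$ to be a set of label vectors.

### 2.3 Results Used from the Literature

**(F1)** For fixed $K$ and $\ell$, a $K$-uniform hypergraph on $n$ vertices that contains no complete $K$-partite hypergraph with parts of size $\ell$ has $O(n^{K-1/\ell^{K-1}})$ edges [18].

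**(F2)** For fixed $d$ and $K$, hyperplanes strictly separate $O(n^{\lfloor d/2\rfloor})$ subsets of size $K$ from a set of $n$ points in $\mathbb R^d$ [19]. General position is not needed, since small perturbations preserve strict separation.

**(F3)** A family of sets with $p$ real parameters, definable in an o-minimal expansion of the real field, has $O(n^p)$ traces on $n$ points [20]. In particular, its VC dimension is finite. We call $\mathcal H=\{h_\theta\}$ *definable* if the sets $\{(x,\theta):h_\theta(x)=y\}$ are definable in such a structure. This includes networks of fixed architecture with ReLU or sigmoid activations [21].

**(F4)** A family of VC dimension $v\ge1$ has at most $(en/v)^v$ traces on $n\ge v$ points. For $L$ i.i.d. draws, the expected supremum over the family of the gap between frequency and probability is $O(\sqrt{v/L})$ [22].

**(F5)** If $X$ is binomial and $R\ge6\,\mathbb EX$, then $\Pr\{X\ge R\}\le2^{-R}$ [23].

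## 3 Notion of Safety Dimension and Optimal Conformal Sets

Throughout, $k\ge0$ is the miss budget and $K=k+1$.

### 3.1 Safety Dimension and Branching Numbers

A list of examples is *consistent* if some classifier in $\mathcal H$ fits it. A *flip* of an example $(x,y)$ is an example $(x,y')$ with $y'\in\mathcal U\setminus\{y\}$. We write $+$ for concatenation of lists and $W-w$ for the deletion of one entry.

**Definition 2 (Safety Dimension).** An $a\times m$ *grid* is an array of examples with $a$ rows and $m$ columns, each with a designated flip, such that flipping at most one entry in every row always gives a consistent list. The *safety dimension* $\sigma\in\{0,1,\dots,\infty\}$ is the supremum of the $a$ for which $a\times m$ grids exist for all $m$.

The inputs of a grid are distinct, because flipping one copy of a repeated input breaks consistency.

**Example 1.** Let $\mathcal U=\{-1\}$. If the safe sets are axis-parallel boxes in $\mathbb R^d$, a safe point can be flipped alone only if it is strictly extreme in some coordinate. Rows therefore have length at most $2d$, and $\sigma=0$. For half-planes, $m$ points on a circle form a row, so $\sigma\ge1$.

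Finite-sample bounds require a version of a grid in which later rows may depend on earlier flips.

**Definition 3 (Branching).** Let $T$ and $W$ be finite lists. The pair $(T,W)$ is $(0,b)$-*branching* if $T+W$ is consistent. For $j\ge1$, it is $(j,b)$-*branching* if $T+W$ is consistent and at least $b$ entries $w$ of $W$ have a flip $w'$ for which $(T+w',W-w)$ is $(j-1,b)$-branching.

The *branching number* $B_K(N)$ is the largest $b$ such that $(\varnothing,W)$ is $(K,b)$-branching for some list $W$ of length at most $N$.

**Lemma 1.**

1. If $(T',W)$ is $(j,b)$-branching and $T$ is a sublist of $T'$, then $(T,W)$ is $(j,b)$-branching.
2. If $(T,Z)$ is $(j,b+1)$-branching and $z$ is an entry of $Z$, then $(T,Z-z)$ is $(j,b)$-branching.

*Proof.* Both claims follow by induction on $j$, since sublists of consistent lists are consistent. For the second, at least $b$ of the $b+1$ entries $w$ in the definition are different from the entry $z$. Apply the induction hypothesis to each corresponding pair $(T+w',Z-w)$. ∎

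Let $\pi_K(N)$ be the largest number of consistent lists obtainable by flipping exactly $K$ entries of one consistent list of length at most $N$.

**Proposition 2.** We have $B_K(N)^K\le K!\,\pi_K(N)$. If $K>\sigma$, then $B_K(N)=O(N^{1-\gamma})$ for some $\gamma\in(0,1]$.

*Proof.* Unfolding Definition 3 gives $B_K(N)^K$ different sequences of $K$ flips, each producing a consistent list. At most $K!$ sequences produce the same list. This proves the first claim.

Let $K>\sigma$, and choose $m$ such that no $K\times m$ grid exists. Given a consistent list of length at most $N$, form a hypergraph whose vertices are the pairs consisting of an entry and one of its flips. There are at most $N|\mathcal Y|$ vertices. The edges are the sets of $K$ flips of distinct entries that together produce a consistent list.

Suppose that it contains a complete $K$-partite hypergraph with parts of size $\ell=(m+1)|\mathcal Y|$. Different parts involve disjoint sets of entries, and each part contains flips of $m+1$ distinct entries. In each part, keep $m$ of these as a row and use the last as a spare. Any choice of at most one flip per row extends to an edge, by flipping the spares of the other rows. The rows thus form a $K\times m$ grid, a contradiction.

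By (F1), $\pi_K(N)=O(N^{K-1/\ell^{K-1}})$, and the second claim follows from the first. ∎

### 3.2 A Score Function Built from the Class

Set $b_j=B_K(N)+K+1-j$ for $0\le j\le K$. Thus $b_K=B_K(N)+1$ and $b_{j-1}=b_j+1$.

**Definition 4 (Rank Monitor).** For a list $W$ of length $N$ and any finite list $T$, the *rank* is

$$r(T;W)=\min\{j\in\{0,\dots,K\}:\ (T,W)\text{ is not }(j,b_j)\text{-branching}\}.$$

Let $T_t$ be the list of the first $t$ examples of the stream. The score function and the conformal sets are

$$s_t(x,y)=r(T_t;W)-r(T_t+(x,y);W),$$

$$C_t(x)=\{y\in\mathcal U:\ s_i(x,y)=0\text{ for some }0\le i\le t\}.$$

By Lemma 1 and the choice of $b_K$, no such pair $(T,W)$ is $(K,b_K)$-branching, so the rank is well defined. It is symmetric in the entries of $W$, it cannot increase when $T$ grows, and it is zero exactly when $T+W$ is inconsistent.

In words, a label is excluded only if observing it would lower the rank. For $\mathcal U=\{-1\}$, the region $\mathcal S_t$ is the level set $\mathcal S(0)$ of the scalable classifier $f(x,\rho)=\rho-\min_{i\le t}s_i(x,-1)$.

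**Proposition 3.** For every list $W$ of length $N$ and every labelled stream, the rank monitor makes at most $k+1$ misses. If one classifier in $\mathcal H$ fits both $W$ and the stream, it makes at most $k$.

*Proof.* A miss at time $t$ implies $s_{t-1}(x_t,y_t)>0$, that is, $r(T_t;W)<r(T_{t-1};W)$. The rank is a nonincreasing integer between $0$ and $K$. In the second case it never reaches $0$. ∎

**Proposition 4.** The false alarm level of the rank monitor is at most

$$\beta_0=\frac{K\,(B_K(N)+K)}{N+1}.$$

*Proof.* Fix an instance and a list $Z$ of $N+1$ examples labelled by $h$. Call an entry $z$ *flagged* if its input belongs to the false alarm set of the monitor calibrated on $Z-z$. By the principle in Section 2.1, it suffices to show that at most $K(B_K(N)+K)$ entries are flagged.

If $z$ is flagged, there are a time $t$, a flip $z'$ and an integer $j$ such that

$$r(T_t+z';Z-z)=r(T_t;Z-z)=j.$$

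We then say that $z$ is flagged at rank $j$. Since $T_t+Z$ is consistent, $j\ge1$. The definition of the rank gives

$$(T_t,Z-z)\text{ is not }(j,b_j)\text{-branching},\tag{2}$$

$$(T_t+z',Z-z)\text{ is }(j-1,b_j+1)\text{-branching}.\tag{3}$$

By (2) and the second part of Lemma 1, $(T_t,Z)$ is not $(j,b_j+1)$-branching. Let $\tau\le t$ be the first time with this property. It depends on $j$, $Z$ and the stream, but not on $z$. By (3) and the first part of Lemma 1,

$$(T_\tau+z',Z-z)\text{ is }(j-1,b_j+1)\text{-branching}.\tag{4}$$

The list $T_\tau+Z$ is consistent, yet $(T_\tau,Z)$ is not $(j,b_j+1)$-branching. Hence at most $b_j$ entries $z$ have a flip satisfying (4).

So at most $b_j$ entries are flagged at rank $j$ over the entire stream. Finally, $\sum_{j=1}^Kb_j\le K(B_K(N)+K)$. ∎

Any integer upper bound on $B_K(N)$ can replace it in Definition 4, with the same replacement in $\beta_0$.

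### 3.3 Limits of Any Monitor

**Proposition 5.** Let a monitor have false alarm level $\beta$, and let $a\le\sigma$ be a positive integer. The supremum over instances of its expected number of misses is at least $a(1-\beta)$.

*Proof.* Take an $a\times m$ grid, and let $P$ be uniform on its inputs. Choose one entry uniformly and independently in each row. Let $(x_t,y_t)$ be the flip of the entry chosen in row $t$, and let $h$ fit the grid after these $a$ flips. This defines a random instance.

Consider also a *reference run*, with the same stream, calibration inputs and randomization, but with the unflipped labels in the calibration list. Let $z\sim P$ be independent of everything else, and let $y'(z)$ be its flipped label.

In the reference run, $C_{t-1}$ is independent of the choice in row $t$. Therefore

$$\begin{aligned}\sum_{t=1}^a\Pr\{y_t\in C_{t-1}(x_t)\}&=a\sum_{t=1}^a\Pr\{z\text{ is in row }t,\ y'(z)\in C_{t-1}(z)\}\\&\le a\Pr\{y'(z)\in C_t(z)\text{ for some }t\}.\end{aligned}$$

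Except with probability $\zeta=(N+1)/m$, neither $z$ nor any calibration input is among $x_1,\dots,x_a$. In that case the two runs coincide and $y'(z)\ne h(z)$. The last probability is thus at most $\beta+\zeta$.

The expected number of misses is therefore at least $a(1-\beta-\zeta)$ in the reference run, and at least $a(1-\beta-2\zeta)$ in the true run. Let $m\to\infty$. ∎

**Proposition 6.** For all $k\ge0$ and $N\ge1$,

$$\beta^*(k,N)\ge\frac{B_K(N)-1}{4K^2N}.$$

*Proof.* Put $b=B_K(N)$, and assume $b\ge2$. Take a list $W_0$ attaining $b$, and reserve one of its entries. Definition 3 gives a tree of depth $K$ in which every internal node has $b-1$ children, obtained by flipping distinct entries other than the reserved one. For each node $\nu$, choose $h_\nu\in\mathcal H$ fitting $W_0$ after the flips on the path to $\nu$.

An input that is flipped somewhere in the tree occurs only once in $W_0$, since the first flip of a repeated input would break consistency. Let $P$ give mass $\mu=1/(2KN)$ to each such input, and the remaining mass to the reserved input.

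Consider a monitor with at most $k$ misses and false alarm level $\beta$. Calibrate it on inputs from $P$ labelled by the classifier at the root. Then feed it the flips $(x_t,y_t)$ along an independent uniform path $\nu_0,\dots,\nu_K$.

Let $A_t$ be the event that no calibration input is among $x_1,\dots,x_t$. On $A_t$, the first $t$ steps coincide with a run on the instance $(h_{\nu_t},P,(x_1,\dots,x_t))$. In particular, on $A_K$ the monitor cannot miss all $K$ examples. Since $\Pr(A_K)\ge1-KN\mu=1/2$,

$$\frac12\le\sum_{t=1}^K\Pr\{A_{t-1}\text{ and }y_t\in C_{t-1}(x_t)\}.\tag{5}$$

Condition on $\nu_{t-1}$, the calibration list and the monitor's randomization. The input $x_t$ is uniform on $b-1$ points of mass $\mu$, and $y_t\ne h_{\nu_{t-1}}(x_t)$. On $A_{t-1}$, every choice with $y_t\in C_{t-1}(x_t)$ therefore contributes mass $\mu$ to the false alarm set of the instance attached to $\nu_{t-1}$.

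Each term in (5) is thus at most $\beta/((b-1)\mu)$. Hence $\beta\ge(b-1)\mu/(2K)$. ∎

### 3.4 The Exact Number of Unavoidable Misses

Together, these propositions give the main result.

**Theorem 7 (Exact Number of Unavoidable Misses).** Let $\mathcal H$ be any class with a finite label set, with any nonempty set of critical labels. Let $k\ge0$ and $K=k+1$.

i) If $k\ge\sigma$, then $\beta^*(k,N)=O(N^{-\gamma})$ for some $\gamma>0$. The rank monitor attains this bound.

ii) If $k<\sigma$, then $\beta^*(k,N)\ge1-k/\sigma$ for every $N$.

iii) For every $N\ge1$,

$$\frac{B_K(N)-1}{4K^2N}\ \le\ \beta^*(k,N)\ \le\ \frac{K\,(B_K(N)+K)}{N+1}.$$

*Proof.* Part iii) follows from Propositions 3, 4 and 6. Part i) follows from its upper bound and Proposition 2. For ii), Proposition 5 gives $k\ge a(1-\beta)$ for every positive integer $a\le\sigma$. ∎

When $B_K(N)\ge2$, the two sides of iii) differ by a factor polynomial in $K$, independent of $N$ and of the class. Otherwise $\beta^*(k,N)=O(K^2/N)$.

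**Corollary 8.** If $\mathcal H$ produces $O(n^v)$ labellings of $n$ inputs, then $\sigma\le v$, and $\beta^*(k,N)=O(N^{v/(k+1)-1})$ for each fixed $k$. In particular:

i) A definable class with $p$ real parameters, such as a neural network with $p$ weights and biases, has $\sigma\le p$.

ii) A binary class has finite $\sigma$ if and only if its VC dimension $v$ is finite. In that case $\sigma\le v$, and $\beta^*(2v-1,N)\le14\,v^{3/2}/\sqrt N$ whenever $N\ge v\ge1$.

*Proof.* An $a\times m$ grid carries at least $m^a$ labellings on $am$ inputs, so $\sigma\le v$. The rate follows from Proposition 2 and Theorem 7.

For i), apply (F3) to the graphs of the classifiers.

For ii), a shattered set of size $am$ yields an $a\times m$ grid, so infinite VC dimension gives $\sigma=\infty$. If $v$ is finite, (F4) gives polynomial growth. With $K=2v$, Proposition 2 then gives $B_K(N)\le K\sqrt{eN/v}$, and so $\beta_0\le8\sqrt e\,v^{3/2}/\sqrt N$. ∎

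The rank monitor also retains a guarantee of the form (1) when the class is misspecified.

**Corollary 9.** Let $(x_t,y_t)_{t\le n+1}$ be exchangeable and independent of $W$, with arbitrary labels. The rank monitor satisfies

$$\Pr\{y_{n+1}\in\mathcal U\setminus C_n(x_{n+1})\}\le\frac{k+1}{n+1}.$$

*Proof.* For $t\le n+1$ we have $C_{t-1}(x)\subseteq C_n(x)$. By exchangeability, the left side is therefore at most the probability of a miss at time $t$. Sum over $t$ and apply Proposition 3. ∎

### 3.5 Adaptive Attackers and Noisy Calibration Data

Proposition 3 is deterministic, so no attack strategy can increase the number of misses. An adaptive attacker could still try to enlarge the false alarm set. A vote prevents this, and it also tolerates some label noise.

Split $LN$ calibration examples into $L$ blocks of size $N$, and run one rank monitor on each block. The *voting monitor* outputs the labels proposed by at least $L/(2K)$ of these copies. It forwards a stream example to the copies only when the vote misses it.

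**Theorem 10.** Fix $h\in\mathcal H$ and $\delta\in(0,1)$. Let the calibration examples be i.i.d., with input law $P$ and $\Pr\{y\ne h(x)\}\le1/(48KN)$. Let the stream be labelled by $h$. With probability at least $1-\delta$, the voting monitor makes at most $k$ misses and satisfies $P(F)\le192K^2\beta_0$, in each of the following cases.

i) The attacker submits at most $M$ inputs, knows $h$ and $P$, and observes only which earlier inputs were missed. Moreover, $L\ge4K\log_2((M+1)^k/\delta)$.

ii) The attacker submits any number of inputs and knows everything, including the calibration data. Moreover, $\mathcal H$ is definable, and $L$ exceeds a constant depending only on $\mathcal H$, $k$, $N$ and $\delta$.

*Proof.* Call a block *dirty* if one of its labels differs from that of $h$. Suppose that fewer than $L/(4K)$ blocks are dirty. By Proposition 3, the copies make fewer than $kL+L/(4K)$ misses in total. Each miss of the vote is a miss of more than $L-L/(2K)$ copies, so $K$ misses of the vote would account for more than $kL+L/2$. Hence the vote makes at most $k$ misses.

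For a sequence $T$ of at most $k$ examples labelled by $h$, let $\alpha_l(T)$ be the $P$-mass of the false alarm set of copy $l$ on the stream $T$, after its block is relabelled by $h$. For fixed $T$, these variables are i.i.d. in $l$. Their mean is at most $\beta_0$ by Proposition 4.

*Case i).* Condition on the attacker's private randomness. The forwarded sequence is determined by the times of the misses. If there are at most $k$ misses, it therefore belongs to a fixed family of at most $(M+1)^k$ sequences.

Call block $l$ *bad for* $T$ if it is dirty or $\alpha_l(T)>48K\beta_0$. A union bound and Markov's inequality show that this has probability at most $1/(24K)$. By (F5), with probability at least $1-\delta$, every $T$ in the family has fewer than $L/(4K)$ bad blocks.

On this event the vote makes at most $k$ misses. Each point of $F$ lies in the false alarm sets of at least $L/(2K)$ copies, and more than $L/(4K)$ of these are not bad. Hence $P(F)\le4K\cdot48K\beta_0$.

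*Case ii).* Consistency of a list of given length is a first-order property. Branching is a finite Boolean combination of such properties. Thus the statement that $z$ belongs to the false alarm set of a relabelled block defines a family of subsets of $\mathcal X^{N+1}$, parametrized by $T$ and $h$. By (F3), this family has finite VC dimension $v$.

Apply (F4) to the $L$ blocks, each supplemented with an independent $z\sim P$. Averaging over these extra points and using Jensen's inequality gives

$$\mathbb E\,\sup_T\Big(\frac1L\sum_{l=1}^L\alpha_l(T)-\beta_0\Big)_+=O\big(\sqrt{v/L}\big).$$

For large $L$, Markov's inequality and (F5) now give an event of probability at least $1-\delta$ on which all these averages are at most $2\beta_0$ and fewer than $L/(4K)$ blocks are dirty. On that event, each point of $F$ lies in the false alarm sets of more than $L/(4K)$ clean copies. So $P(F)\le8K\beta_0$. ∎

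**Remark 1 (On the effect of label noise).** Noise of rate $\eta=1/(48KN)$ has essentially the same effect as limiting the calibration size to $N$. In the proof of Proposition 6, take $\mu=\eta/K$. The labels at the root then differ from every $h_\nu$ with probability at most $\eta$, so the events $A_t$ are unnecessary. A monitor making at most $k$ misses with probability $1-\delta$ therefore has false alarm level at least $(1-\delta)(B_K(N)-1)\eta/K^2$, whatever its sample size.

## 4 An Application: Linear Classifiers and DNS Tunnelling

With the identity feature map, the scalable SVM and LR of [2] both generate the class $\mathcal L_d$ of affine threshold classifiers on $\mathbb R^d$. Scalable support vector data description (SVDD) generates the class $\mathcal D_d$ whose safe sets are balls. Let $d\ge2$ and $q=\lfloor d/2\rfloor$. In this section, implied constants depend on $d$ and $K$.

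**Proposition 11.** For $\mathcal L_d$ and any set of critical labels, $B_K(N)=O(N^{q/K})$.

*Proof.* After a small change of bias, any classifier in $\mathcal L_d$ acts on a finite list as $x_i\mapsto\operatorname{sign}\langle w,(x_i,1)\rangle$, with no inner product equal to zero. Let $w_0$ fit a given list. The points

$$\xi_i=\frac{(x_i,1)}{\langle w_0,(x_i,1)\rangle}$$

lie in an affine space of dimension $d$. The classifier $w$ disagrees with entry $i$ exactly when $\langle w,\xi_i\rangle<0$. By (F2), $\pi_K(N)=O(N^q)$. Apply Proposition 2. ∎

**Proposition 12.** For $\mathcal L_d$, any set of critical labels, and integers $K\ge q$ and $m\ge1$, we have $B_K(Km^K)\ge m^q$.

*Proof.* Linear labellings of finite sets are closed under negation, so we may assume $-1\in\mathcal U$. We work in $\mathbb R^{2q}\subseteq\mathbb R^d$.

*Step 1: inputs represent ellipsoids.* For $\theta\in\mathbb R^q$, define $h_\theta\in\mathcal L_d$ by

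$$h_\theta(u,u')=-1\iff1+\sum_{i=1}^q(u_i\theta_i+u'_i\theta_i^2)\le0.$$

Consider a set $E=\{\theta:\sum_{i\in I}(\theta_i-c_i)^2/R_i^2\le q\}$, where $I\subseteq\{1,\dots,q\}$ and $0\notin E$. The polynomial $\sum_{i\in I}(\theta_i-c_i)^2/R_i^2-q$ has a positive constant term. Dividing by that term gives an input $x_E$ such that $h_\theta(x_E)=-1$ exactly when $\theta\in E$.

*Step 2: ellipsoids test prefixes.* Put $\lambda=1/(8qm)$. For a finite word $\omega$ with digits in $\{1,\dots,m\}$, let $c(\omega)=\sum_j\omega_j\lambda^j$. For a word of length $n\ge1$, let $R(\omega)=2m\lambda^{n+1}$.

If $\omega'$ extends $\omega$, then $|c(\omega')-c(\omega)|\le R(\omega)$. Otherwise the two words, padded with zeros, first differ at some position $j\le n$. In that case

$$|c(\omega')-c(\omega)|\ge\lambda^j-2m\lambda^{j+1}\ge\lambda^n/2=2q\,R(\omega).$$

For a tuple of words $\Omega=(\omega^1,\dots,\omega^q)$, put $\theta(\Omega)=(c(\omega^1),\dots,c(\omega^q))$. If some word is nonempty, define $E(\Omega)$ as in Step 1, where $I$ indexes the nonempty words, $c_i=c(\omega^i)$ and $R_i=R(\omega^i)$.

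The two estimates show that $\theta(\Omega')\in E(\Omega)$ exactly when every word of $\Omega'$ extends the corresponding word of $\Omega$. In particular, $0\notin E(\Omega)$. Step 1 therefore provides an input $x_\Omega$ with

$$h_{\theta(\Omega')}(x_\Omega)=-1\iff\Omega'\text{ extends }\Omega.\tag{6}$$

*Step 3: ordering the digits.* Let the *slot* $(i,j)$ denote digit $j$ of word $i$, for $i\le q$ and $j\le K$. Let $g$ be the remainder of $K$ modulo $q$. List the first $g$ slots of word $1$, then those of word $2$, and so on. Next list the remaining $K-g$ slots of word $1$, then those of word $2$, and so on. Cut this sequence into consecutive groups $G_1,\dots,G_K$ of $q$ slots each.

Let $D_t$ consist of $G_t$ and all earlier slots of the words that $G_t$ meets. Then

$$G_t\subseteq D_t\subseteq G_1\cup\dots\cup G_t,\qquad|D_t|\le K.$$

To check the last bound, suppose first that $t\le g$. Only the first word met by $G_t$ can have earlier slots, and it has fewer than $g$ of them. Thus $|D_t|\le q+g\le K$. If $t>g$, then $G_t$ lies within a single word, because $q$ divides $K-g$.

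*Step 4: the list.* For each $t$ and each filling $\Omega$ of $D_t$ with digits, include the example $(x_\Omega,+1)$. This gives at most $Km^K$ entries.

Let $\Omega'$ fill $G_1\cup\dots\cup G_t$, where $0\le t\le K$. It extends exactly one filling of each of $D_1,\dots,D_t$, and no filling of a later $D_{t'}$. By (6), $h_{\theta(\Omega')}$ flips exactly the corresponding $t$ entries. If $t<K$, each of the $m^q$ ways to fill $G_{t+1}$ keeps these flips and adds a different one. The list is therefore $(K,m^q)$-branching. ∎

**Theorem 13 (Optimal Safety Regions for Linear Classifiers).** For $d\ge2$ and any set of critical labels, the safety dimension of $\mathcal L_d$ is $\lfloor d/2\rfloor$. For each $k\ge\lfloor d/2\rfloor$, as $N\to\infty$,

$$\beta^*(k,N)=\Theta\Big(N^{\frac{\lfloor d/2\rfloor}{k+1}-1}\Big).$$

For even $d$, the same statements hold for $\mathcal D_d$.

*Proof.* Take $m=\lfloor(N/K)^{1/K}\rfloor$ in Proposition 12. Together with Proposition 11, this gives $B_K(N)=\Theta(N^{q/K})$ for all $K\ge q$. The rate follows from Theorem 7 iii).

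The same bounds show that $\beta^*(q,N)$ tends to zero and that $\beta^*(q-1,N)$ does not. Hence $\sigma=q$, by parts i) and ii) of that theorem.

On a finite set, every linear labelling is realized by a ball. Conversely, every labelling by a ball is linear in $(x,\|x\|^2)$. The branching number of $\mathcal D_d$ thus lies between those of $\mathcal L_d$ and $\mathcal L_{d+1}$, which have the same order when $d$ is even. ∎

The DNS study of [2] uses twelve traffic features. Treat tunnels as unsafe, and suppose only that some hyperplane in $\mathbb R^{12}$ separates them from legitimate traffic. The worst-case trade-off is then as follows.

| Tunnels ever accepted | Optimal false alarm level |
|---|---|
| at most 5 | at least $1/6$, for every $N$ |
| at most 6 | $\Theta(N^{-1/7})$ |
| at most 11 | $\Theta(N^{-1/2})$ |
| at most 59 | $\Theta(N^{-9/10})$ |

The upper bounds need no margin, and they hold even if the calibration data contain no attack.

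## 5 Conclusions

A safety region can withstand an arbitrary infinite stream while accepting only finitely many unsafe inputs and keeping almost all nominal safe inputs. The least possible number of misses is the safety dimension. Branching numbers describe the calibration cost of every larger budget, and for linear classifiers all the exponents are determined. The same theory applies to multi-class and multi-label conformal sets.

Three limitations remain. First, the false alarm bounds require the class to fit the labels exactly, or nearly so as in Theorem 10, although the bound of $k+1$ misses needs no assumption. Second, a direct evaluation of the rank takes on the order of $(N|\mathcal Y|)^{k+1}$ consistency checks. Third, for an attacker who sees the calibration data, we control false alarms only for definable classes, and we do not know the optimal miss budget for general VC classes.
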